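# THE OPTIMAL VALUE FUNCTIONS OF TRUNCATED CUBIC PROGRAMS, UP TO FINITELY MANY EXCEPTIONAL POINTS

Claude

*Autonomous unpublished manuscript*

Let $f$ be a real polynomial of degree at most three in any number of variables. With the cubic program

$$(1)\qquad \inf\{f(x) : Ax\le a,\ x\ge 0\}$$

goes the family of truncations

$$(2,k)\qquad V_k \triangleq \min\{f(x) : Ax\le a,\ x\ge 0,\ ex\le k\},$$

where $e=(1,\dots,1)$, and $k$ and the data are real. When $f$ is quadratic, Eaves [6] shows that $V_k$ is a polynomial of degree at most two for large $k$, and he decides from its three coefficients whether (1) is bounded. We determine, apart from finitely many values of $k$, which functions replace these polynomials when $f$ is cubic.

The function $V_k$ is nonincreasing and semialgebraic, so it consists of finitely many Nash pieces. A function $\varphi$ on an open interval $I$ is *Nash* if it is real analytic and $P(k,\varphi(k))=0$ for some irreducible real polynomial $P$. A *real branch* of $\varphi$ is a real analytic function $\psi$, on any open interval, with $P(s,\psi(s))=0$. That interval may be far from $I$ and may contain negative numbers. Put $h=s-k$ and

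$$(3)\qquad \Delta(k,s)\triangleq 3\psi(s)-h\psi'(s)-3\varphi(k)-2h\varphi'(k)-\tfrac12h^2\varphi''(k).$$

Call $\varphi$ *admissible* if $\Delta(k,s)\ge0$ for every $k$ in $I$, every real branch $\psi$, and every $s$ in the domain of $\psi$. For $s\ne k$ the inequality says that

$$\frac{\psi(s)-\varphi(k)-h\varphi'(k)-\frac12h^2\varphi''(k)}{h^3}$$

has a nonpositive derivative in $s$.

<u>Theorem 1</u>: Let $\varphi$ be a nonincreasing Nash function on an open interval $I\subset(0,\infty)$.

a) If some cubic program has $V_k=\varphi(k)$ on $I$, then $\varphi$ is admissible.

b) If $\varphi$ is admissible, there is a finite set $E$ such that, for each compact interval $J\subset I\setminus E$, some cubic program has $V_k=\varphi(k)$ on $J$.

c) Whether or not $\varphi$ is admissible, for each compact interval $J\subset I$ some program (1) with $f$ of degree at most four has $V_k=\varphi(k)$ on $J$.

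Thus three is the last degree at which the pieces of $V_k$, on compact subintervals, obey any law beyond being Nash and nonincreasing. The programs depend on $J$, and b) asserts nothing at the points of $E$.

For $\psi=\varphi$ the law says only that $\varphi''''\le0$. The other branches impose conditions of a different kind.

<u>Corollary</u>: Let $\gamma$ be a positive rational in lowest terms, and let $J\subset(0,\infty)$ be a compact interval of positive length. Some cubic program has $V_k=-k^\gamma$ on $J$ if and only if one of the following holds:

- $\gamma$ is $1$, $2$ or $3$;
- $1<\gamma<2$ and the denominator of $\gamma$ is even;
- $\gamma>3$ and the numerator of $\gamma$ is even.

For rational functions we also treat the range that concerns Eaves, that of all large $k$.

<u>Theorem 2</u>: Let $C$ be a polynomial of degree at most three with $C(k)\to-\infty$ as $k\to\infty$. Let $U$ be a real rational function that vanishes at infinity.

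a) If some cubic program has $V_k=C(k)+U(k)$ for all large $k$, then $U'\ge0$ at every real number that is not a pole of $U$.

b) If $U'>0$ at every such number and $\lim_{k\to\infty}kU(k)<0$, then such a program exists.

c) For any reals $c_1<0,c_2,\dots,c_N$, some cubic program has $V_k=C(k)+c_1k^{-1}+\dots+c_Nk^{-N}+O(k^{-N-1})$.

For example, no cubic program has $V_k=-k-k/(k^2+1)$ for all large $k$, yet cubic programs match the expansion of this function to any order.

Earlier work on cubics over polyhedra concerns attainment and rays. A finite infimum in (1) is attained (Andronov, Belousov and Shironin [2]; Klatte [9]). An unbounded program is unbounded on a ray, possibly an irrational one (Bienstock, Del Pia and Hildebrand [4]; see [3] for integer variables). Phạm [12] decides boundedness of general polynomial programs from fractional power expansions of their minima over spheres. We know of no earlier description of the functions $V_k$ that occur.

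We borrow three ideas. The study of local minima of cubics by restriction to lines follows Ahmadi and Zhang [1]. Sums of squares on a real curve are used to build lifted descriptions by Scheiderer [13]. The determinants in Lemma 6 are those of Eisenbud, Koh and Stillman [7]. Standard facts on semialgebraic sets and Nash functions are taken from [5].

We begin with an identity. Every polynomial $\pi$ of degree at most three in one variable satisfies

$$(4)\qquad 3\pi(1)-\pi'(1)-3\pi(0)-2\pi'(0)=\tfrac12\pi''(0).$$

In particular, let $y$ and $z$ be critical points of a cubic whose Hessian at $y$ is $H$. Then the value at $z$ exceeds the value at $y$ by $\frac16(z-y)\cdot H(z-y)$. So if $H$ is positive definite, no other real critical point has the same value as $y$.

<u>Lemma 1</u>: Let $F(y,k)$ be a polynomial of degree at most three. Let $y(k)$ and $z(s)$ be smooth real solutions of $\nabla_yF=0$ on two open intervals, with values $\varphi(k)=F(y(k),k)$ and $\psi(s)=F(z(s),s)$. Then the expression (3) equals $\frac12\,r\cdot Hr$, where

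$$H=\nabla_y^2F(y(k),k),\qquad r=z(s)-y(k)-hy'(k).$$

<u>Proof</u>: The full gradient of $F$ is $(0,\varphi'(k))$ at $(y(k),k)$ and $(0,\psi'(s))$ at $(z(s),s)$. Let $\bar H$ be the full Hessian at the first point, and let $d=h\,(y'(k),1)+(r,0)$ be the vector from the first point to the second. Differentiating the first gradient in $k$ gives $\bar H(y'(k),1)=(0,\varphi''(k))$. Hence $d\cdot\bar Hd=h^2\varphi''(k)+r\cdot Hr$. Apply (4) on the line joining the two points. $\boxtimes$

To use Lemma 1 we must show that every real branch of the value comes from real critical points. Given a Nash function $\varphi$, let $K=\mathbb R(s,w)$ be the field defined by $P(s,w)=0$.

<u>Lemma 2</u>: Part a) of Theorem 1 holds.

<u>Proof</u>: Constants are admissible, so assume $\varphi$ is strictly decreasing. Then for $k$ in $I$ every optimal solution of $(2,k)$ has $ex=k$.

Choose an optimal $x$ in a face $\Phi$ of the feasible set of (1), with $\Phi$ of least possible dimension. Then $x$ lies in the relative interior of $\Phi$ and is a local minimizer of $f$ on $\operatorname{aff}\Phi\cap\{ex=k\}$. The Hessian of this restriction is positive definite at $x$. Otherwise the first and second derivatives would vanish along some line through $x$, and by local minimality so would the third. Then $f$ would be constant on the line. As $\Phi\cap\{ex=k\}$ is bounded, the line would reach an optimal point in a smaller face.

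For a given $\Phi$, a critical point of the restriction with positive definite Hessian and value $\varphi(k)$ is unique when it exists. It is therefore a semialgebraic function of $k$. So after deleting finitely many points, $I$ splits into open intervals on each of which one face $\Phi$ serves and the critical point is Nash. By continuity of (3) it suffices to treat one such interval. Take affine coordinates $(y,k)$ on $\operatorname{aff}\Phi$ with $k=ex$. Write $F(y,k)$ for $f$ and $y(k)$ for the critical point.

For real $c$, let $\mathcal R_c$ be the field of germs of Nash functions on intervals $(c,c+\varepsilon)$. It is real closed. Fix $k_0$ in our interval and regard $K$ as a subfield of $\mathcal R_{k_0}$ by $w\mapsto\varphi$. Let $K'$ be the finite extension of $K$ generated by the coordinates of $y$.

A $K$-embedding of $K'$ in $\mathcal R_{k_0}$ carries $y$ to a germ of real critical points with value $\varphi$. By the remark after (4), that germ is $y$. So the minimal polynomial of a primitive element of $K'$ over $K$ has exactly one root in $\mathcal R_{k_0}$. Its other roots come in conjugate pairs, so its degree is odd.

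Now let $\psi$ be a real branch defined at $c$. Embed $K$ in $\mathcal R_c$ by $w\mapsto\psi$. A polynomial of odd degree has a root in $\mathcal R_c$, so the embedding extends to $K'$. The image of $y$ is a real Nash solution $z(s)$ of $\nabla_yF=0$ on some $(c,c+\varepsilon)$, with value $\psi(s)$. Lemma 1 gives $\Delta(k,s)\ge0$ there. Let $s$ tend to $c$. $\boxtimes$

We turn to the construction. In Lemmas 3 to 6, $\varphi$ is any Nash function on any open interval $I$ with $\varphi''''\not\equiv0$. Let $T_k$ be its Taylor polynomial of degree three at $k$. Then $\partial_kT_k(s)=\frac16h^3\varphi''''(k)$, and

$$(5)\qquad \begin{cases}\Delta=3(\psi-T_k)-h(\psi-T_k)'\\[2pt] \partial_k\Delta=(\psi-T_k)'\\[2pt] \partial_k^2\Delta=-\tfrac12h^2\varphi''''(k).\end{cases}$$

Let $X$ be the smooth projective real curve with function field $K$, and let $g$ be its genus. A prime on an element of $K$ denotes $d/ds$. Each $k$ in $I$ determines a real point $p_k$ of $X$, at which $s-k$ is a local parameter and near which $w=\varphi(s)$.

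Substituting $w$ for $\psi$ in (3) gives an element $\Delta_k$ of $K$. It is a linear combination of the five functions

$$(6)\qquad 1,\quad s,\quad s^2,\quad w',\quad 3w-sw'.$$

Call $k$ *good* if

i) $\Delta_k\ge0$ at the real points of $X$ where it is finite,

ii) $\varphi''''(k)\ne0$, and

iii) the quotients of the functions (6) by $\Delta_k$ have no real pole other than $p_k$.

<u>Lemma 3</u>: If $\varphi$ is admissible, all but finitely many $k$ in $I$ are good.

<u>Proof</u>: Let $X_0$ be the finite set of real points at which $s$, $w$ or $w'$ has a pole or $ds$ vanishes. Near any other real point, $w=\psi(s)$ for a real branch $\psi$. So i) always holds. A nonzero Nash function has finitely many zeros, so ii) fails finitely often.

Fix $q$ in $X_0$. Let $\theta$ be a function in (6) of least order at $q$. Then $\lambda(u)=(u/\theta)(q)$ is a nonzero linear functional on the span of (6). The quotients in iii) are finite at $q$ whenever $\lambda(\Delta_k)\ne0$. Now $\lambda(\Delta_k)$ is Nash in $k$, and by (5) its second derivative is $-\frac12\varphi''''(k)\lambda((s-k)^2)$. If it vanished identically, $\lambda$ would annihilate $1,s,s^2$. We would then have $\lambda(3w-sw')+k\lambda(w')\equiv0$, and so $\lambda=0$. Hence $q$ excludes only finitely many $k$.

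It remains to show that only finitely many $k$ have $\Delta_k(q)=0$ for a real $q\ne p_k$ outside $X_0$. These $k$ form a semialgebraic set. If it is infinite, we can choose $q=q(k)$ smoothly on an interval, lying on a single real branch $\psi$ at $s=s(k)$. Since $\Delta\ge0$, both $\Delta$ and $\partial_k\Delta$ vanish at $(k,s(k))$. By (5),

$$\psi(s(k))=T_k(s(k)),\qquad \psi'(s(k))=T_k'(s(k)).$$

Differentiating the first equation and using the second gives $(s(k)-k)^3\varphi''''(k)=0$. So $s(k)=k$ and $\psi=\varphi$ on the interval. Then $q(k)=p_k$, a contradiction. $\boxtimes$

All divisors below are defined over $\mathbb R$, and all spans, tensor products and symmetric powers are over $\mathbb R$ unless marked otherwise. Write $D(q)$ for the coefficient of a point $q$ in a divisor $D$, and

$$L(D)=\{u\in K:\operatorname{ord}_qu\ge-D(q)\text{ for all }q\}.$$

A subset of $L(D)$ *has no base point* if at each $q$ some member has order exactly $-D(q)$.

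For a subspace $L$ of $K$ we write $[u]$ for $u\in L$ regarded as an element of the symmetric algebra $\operatorname{Sym}L$. This algebra is the polynomial ring in the symbols of a basis of $L$. A form in it is *evaluated on $X$* by removing the brackets.

We use four known facts. The last three are usually stated over $\mathbb C$, and they descend to $\mathbb R$ by linear algebra.

F1) An element of $K$ that is nonnegative at the real points where it is finite is a sum of squares in $K$ (Artin; see [5, Chapter 6]). At a real point, the order of $\sum c_i^2$ is twice the least order of the $c_i$.

F2) If $\deg D\ge2g+1$, then $L(D)$ has no base point and embeds $X$ in projective space, and the products of $N$ of its elements span $L(ND)$ [11].

F3) If $c_1,\dots,c_r\in L(D)$ have no base point and $\deg G>0$, then $\sum c_iL(NG)=L(D+NG)$ for all large $N$. This is Serre's vanishing theorem [8, III.5] applied to the kernel of $\mathcal O^r\to\mathcal O(D)$.

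F4) If $D_1$ and $D_2$ have degree at least $2g+2$, then the homogeneous ideal of $X$ in $\operatorname{Sym}L(D_1+D_2)$ is generated by the forms

$$[u_1z_1][u_2z_2]-[u_1z_2][u_2z_1],\qquad u_i\in L(D_1),\ z_j\in L(D_2)$$

[7, Theorem 1].

Now fix $k$ in $I$ and put $p=p_k$, $t=s-k$ and $v=w-T_k(s)$. Then $v$ vanishes to order at least four at $p$, and

$$\Delta_k=3v-tv'.$$

Let $B_0$ be the least effective divisor with $t\in L(B_0)$ and $v',\Delta_k\in L(2B_0)$. Note that $B_0(p)=0$.

Let $\xi_1,\dots,\xi_m$ be a basis of $L((2g+2)p)$, and put

$$\zeta=\sum\xi_i^2,\qquad G=(4g+4)p+\operatorname{div}\zeta.$$

By F1) and F2), $G$ is an effective divisor of degree $4g+4$ that contains no real point. By F2), the functions

$$(7,N)\qquad \xi_{i_1}\xi_{i_2}\cdots\xi_{i_{2N}}/\zeta^N$$

span $L(NG)$. The sum of their squares, over all sequences of indices, is $1$.

<u>Lemma 4</u>: If $k$ is good, there is a divisor $B\ge B_0+G$ with $B(p)=0$ such that, for all large $N$, $\Delta_k$ is the sum of the squares of a family that spans $L(B+NG-2p)$.

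<u>Proof</u>: By ii), $\Delta_k$ has order four at $p$. At a real point $q\ne p$ its order is even by i), and by iii) it is at most the orders of $1$, $t^2$ and $v'$. Therefore

$$\operatorname{ord}_q\Delta_k=-2\,(B_0-2p)(q)\qquad\text{at every real }q.$$

Let $b_1,b_2,\dots$ be a basis of $L(B_0+G-2p)$. By F2) it has no base point. The function $\sum b_j^2/\Delta_k$ has no real pole, so it is bounded on the compact set of real points. Hence $\Delta_k-\varepsilon^2\sum b_j^2$ is nonnegative for some $\varepsilon>0$. By F1) we can write $\Delta_k=\sum c_i^2$, where the $c_i$ are nonzero and include all the $\varepsilon b_j$.

Define $B$ by $(B-2p)(q)=-\min_i\operatorname{ord}_qc_i$ at every point $q$. Then $B\ge B_0+G$, and $B(p)=0$ by F1). The $c_i$ lie in $L(B-2p)$ and have no base point. By F3), their products with the functions $(7,N)$ form the required family. $\boxtimes$

Next we find a cubic that is critical along $X$ and has the right value there. Define a linear map $\delta:\operatorname{Sym}^3K\to K\otimes K$ by

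$$\delta([b][c][d])=cd\otimes b+bd\otimes c+bc\otimes d.$$

If $F$ is written in the symbols of linearly independent functions $u_i$, then $\delta F=\sum F_i\otimes u_i$, where $F_i$ is $\partial F/\partial[u_i]$ evaluated on $X$.

<u>Lemma 5</u>: Let $B\ge B_0$. For all large $N$ there is an $F$ in $\operatorname{Sym}^3L(B+NG)$ with

$$(8)\qquad \delta F=\Delta_k\otimes1+v'\otimes t.$$

<u>Proof</u>: Let $R=\bigcup_NL(NG)$, the coordinate ring of the smooth affine curve $X\setminus G$. Then $\Lambda=\bigcup_NL(B+NG)$ is an invertible fractional ideal of $R$, with $1,t\in\Lambda$ and $\Delta_k,v'\in\Lambda^2$.

Put $S=R\otimes R$ and $\mathcal M=\Lambda^2\otimes\Lambda$, a locally free $S$-module of rank one. Let $\mathcal D=\delta(\operatorname{Sym}^3\Lambda)\subset\mathcal M$. We must show that the right side of (8) lies in $\mathcal D$.

For $c$ in $R$ put

$$c^+=2c\otimes1+1\otimes c,\qquad c^-=c\otimes1-1\otimes c.$$

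Together these elements generate the algebra $S$. The $c^-$ generate the ideal $\mathcal J$ of the diagonal. Let $\Sigma$ be the subalgebra generated by the $c^+$. Since

$$c^+\delta([b_1][b_2][b_3])=\delta\big([cb_1][b_2][b_3]+[b_1][cb_2][b_3]+[b_1][b_2][cb_3]\big),$$

we have $\Sigma\mathcal D\subset\mathcal D$. Expansion verifies the identities

$$2b^-c^-=3(bc)^+-b^+c^+,\qquad b^-c^-=b^+c^-+c^+b^--3(bc)^-.$$

The first puts each product $b^-c^-$ in $\Sigma$. The second, multiplied by $d^-$, then puts each $b^-c^-d^-$ in $\Sigma$. So $\Sigma$ contains all products of two or more such factors, and $\mathcal J^2\subset\Sigma$.

Moreover $\mathcal D$ generates $\mathcal M$ over $S$. Indeed, a maximal ideal of $S$ meets the two copies of $R$ in maximal ideals $\mathfrak p$ and $\mathfrak q$. Choose $b$ in $\Lambda$ outside the two proper subspaces $\mathfrak p\Lambda$ and $\mathfrak q\Lambda$. Then $\delta([b]^3)=3b^2\otimes b$ generates $\mathcal M$ locally at that maximal ideal. Consequently

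$$\mathcal J^2\mathcal M=\mathcal J^2\mathcal D\subset\mathcal D.$$

An element $\sum c_i\otimes d_i$ of $\mathcal M$ lies in $\mathcal J^2\mathcal M$ if the two sums $\sum c_id_i$ and $\sum c_id_i'$ vanish. The first sum is its class in $\mathcal M/\mathcal J\mathcal M=\Lambda^3$. When that class is zero, the second sum times $ds$ is, up to sign, its class in $\mathcal J\mathcal M/\mathcal J^2\mathcal M=\Omega_R\otimes_R\Lambda^3$. This last module embeds in $K\,ds$ because the curve is smooth.

For the right side of (8) the two sums are $3v$ and $v'$. In particular $v\in\Lambda^3$, so some $F^0$ in $\operatorname{Sym}^3\Lambda$ evaluates to $v$. For $\delta F^0$ the two sums are again $3v$ and $v'$, by the product rule. Hence the right side of (8) differs from $\delta F^0$ by an element of $\mathcal J^2\mathcal M\subset\mathcal D$. $\boxtimes$

The critical points so obtained need not be minimizers. We repair the Hessian without changing the value or the gradient along $X$.

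<u>Lemma 6</u>: If $k$ is good, there are a polynomial $f(Y,\kappa)$ of degree at most three and a number $\rho>0$ such that

$$(9)\qquad \varphi(\kappa)=\min\{f(Y,\kappa):|Y_i|\le\rho\text{ for all }i\}$$

for all $\kappa$ near $k$. For an arbitrary $k$ in $I$ the same holds with degree at most four.

<u>Proof</u>: Let $k$ be good. Take $B$ from Lemma 4, and take $N\ge1$ large enough for Lemmas 4 and 5. The space $L=L(B+NG)$ has a basis $1,t,y_1,\dots,y_n$, where the $y_i$ are a basis of $L(B+NG-2p)$. Near $p$ we have $y=O(t^2)$. Put $Z_0=[1]$, $Z_1=[t]$ and $Y_i=[y_i]$.

Equation (8) says that, at $(1,t,y)$,

$$(10)\qquad \partial F/\partial Z_0=\Delta_k,\qquad \partial F/\partial Z_1=v',\qquad \nabla_YF=0.$$

By Euler's identity, $F(1,t,y)=v$.

The right sides in (10) are $O(t^3)$. Comparing constant terms shows that $F$ has no monomial divisible by $Z_0^2$. Comparing coefficients of $t$ in the last two equations then shows that it has none divisible by $Z_0Z_1$. Thus

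$$F=Z_0Q(Y)+(\text{a form in }Z_1,Y),$$

and the first equation of (10) gives $Q(y)=\Delta_k$.

By Lemma 4 there is also a positive definite quadratic form $Q^*$ with $Q^*(y)=\Delta_k$. So $Q^*-Q$ vanishes on $X$. Apply F4) with $D_1=G-p$ and $D_2=B+(N-1)G-p$. It expresses $Q^*-Q$ as a linear combination of forms $[u_1z_1][u_2z_2]-[u_1z_2][u_2z_1]$. To each of these associate the cubic form

$$(11)\qquad \det\begin{pmatrix}[1]&[z_1]&[z_2]\\ [u_1]&[u_1z_1]&[u_1z_2]\\ [u_2]&[u_2z_1]&[u_2z_2]\end{pmatrix}\ \in\ \operatorname{Sym}^3L.$$

On $X$ the matrix has rank one. All its cofactors vanish there, so $\delta$ annihilates (11). Every entry other than $[1]$ is the symbol of a function that vanishes at $p$, and so does not involve $Z_0$. Hence (11) is $Z_0$ times the given quadratic form, plus a form in $Z_1,Y$.

By adding a linear combination of the forms (11) to $F$, we replace $Q$ by $Q^*$ and keep (10). Now set

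$$f(Y,\kappa)=F(1,\kappa-k,Y)+T_k(\kappa).$$

Its Hessian in $Y$ at $(0,k)$ is positive definite. So for small $\rho$ and for $\kappa$ near $k$, it is convex in $Y$ on the cube in (9), and the cube contains the critical point $y(p_\kappa)$. The value at that point is $\varphi(\kappa)$. This proves (9).

For an arbitrary $k$, take $B=B_0+G$, take $F$ from Lemma 5, and define the basis and $f$ as above. By F2) and F4), the map $(1,t,y)$ embeds $X$ as a smooth curve whose ideal is generated by quadratic forms $Q_j$. At $p$ its tangent is the $Z_1$ axis, so the vectors $\nabla_YQ_j(1,0,0)$ span $\mathbb R^n$. Add $\mu\sum Q_j(1,\kappa-k,Y)^2$ to $f$. The value and gradient along the curve do not change, and for large $\mu$ the Hessian in $Y$ at $(0,k)$ is positive definite. Conclude as before. $\boxtimes$

A small case shows the repair at work. The cubic

$$-5\kappa Y_1-2Y_2Y_3+2Y_1^2Y_3+Y_1Y_2^2-\mu\det\begin{pmatrix}1&Y_1&Y_2\\Y_1&Y_2&Y_3\\Y_2&Y_3&\kappa\end{pmatrix}$$

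is critical at $Y_j=\kappa^{j/4}$ with value $-4\kappa^{5/4}$, for every $\mu$. At $\kappa=1$ this point is a saddle if $\mu=0$. If $\mu=2$, the Hessian has leading principal minors $8$, $108$ and $144$, and the point is a strict local minimizer.

We now return to the form $(2,k)$.

<u>Lemma 7</u>: Let $\varphi$ be nonincreasing on a closed interval $J\subset(0,\infty)$, possibly unbounded. Let $\Pi\subset\mathbb R^n\times J$ be a polyhedron whose points $(u,\kappa)$ satisfy $|u_i|\le\rho\kappa$ for some fixed $\rho>0$. Suppose $f$ is a polynomial and

$$\varphi(\kappa)=\min_u\{f(u,\kappa):(u,\kappa)\in\Pi\}\qquad\text{for all }\kappa\text{ in }J.$$

Then some program (1) of the same degree has $V_k=\varphi(k)$ on $J$.

<u>Proof</u>: Put $x_i=(\rho\kappa+u_i)/(2n\rho)$ for $i\le n$, and $x_{n+1}=\kappa-x_1-\dots-x_n$. This linear change of variables is invertible. On $\Pi$ it gives $x\ge0$ and $ex=\kappa$. So for $k$ in $J$ we have $V_k=\min\{\varphi(\kappa):\kappa\in J,\ \kappa\le k\}=\varphi(k)$. $\boxtimes$

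<u>Proof of Theorem 1</u>: Part a) is Lemma 2. If $\varphi$ is a polynomial of degree at most three, parts b) and c) hold with one variable and $f=\varphi$. Otherwise let $E$ be the set of points that are not good. In case b) it is finite by Lemma 3.

By Lemma 6 and compactness, we can divide $J$ at points $t_0<\dots<t_r$ so that (9) holds on $[t_{j-1},t_j]$ with some polynomial $f_j$ and some cube. The $f_j$ have degree at most three in case b), and at most four in case c). We join the pieces with incremental variables, as in separable programming [10].

Let $\mu=\max_J|\varphi''|$. For given $\kappa$ in $J$, minimize

$$\varphi(t_0)+\sum_j\big(f_j(Y^j,\tau_j)-\varphi(t_{j-1})\big)+\mu\sum_{i<j}(t_i-\tau_i)(\tau_j-t_{j-1})$$

subject to each $Y^j$ lying in its cube, $t_{j-1}\le\tau_j\le t_j$, and $t_0+\sum_j(\tau_j-t_{j-1})=\kappa$.

Minimizing over $Y^j$ replaces $f_j$ by $\varphi(\tau_j)$. Put $d_j=\sum_{i<j}(t_i-\tau_i)$. The intervals $[t_{j-1}-d_j,\ \tau_j-d_j]$ tile $[t_0,\kappa]$, so

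$$\varphi(\kappa)-\varphi(t_0)=\sum_j\int_{t_{j-1}}^{\tau_j}\varphi'(u-d_j)\,du\le\sum_j\big(\varphi(\tau_j)-\varphi(t_{j-1})\big)+\mu\sum_jd_j(\tau_j-t_{j-1}).$$

Hence the objective is at least $\varphi(\kappa)$. Equality holds when the intervals are filled from left to right. The feasible set is a polytope on which $\kappa\ge t_0>0$, so Lemma 7 applies. $\boxtimes$

<u>Proof of the Corollary</u>: The exponents $1,2,3$ occur, so exclude them. By homogeneity, the inequality $\Delta\ge0$ for $\varphi=-k^\gamma$ holds on all real branches at one $k>0$ if and only if it does so at every $k>0$. In that case a dilate of $J$ misses the finite set $E$, and the program for that dilate can be rescaled to $J$. By Theorem 1 it therefore suffices to test the inequality at $k=1$.

For $\psi=\varphi$, integrating (5) twice gives

$$\Delta(k,s)=-\tfrac12\int_k^s(u-k)(s-u)^2\varphi''''(u)\,du.$$

So the inequality holds on this branch exactly when $1<\gamma<2$ or $\gamma>3$.

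Write $\gamma=\alpha/\beta$ in lowest terms. The real points of the curve are $s=\tau^\beta$, $w=-\tau^\alpha$, and those with $\tau<0$ remain to be tested. We have

$$\Delta_1=\tfrac12(\gamma-2)(\gamma-3)-\gamma\tau^{\alpha-\beta}+\gamma(3-\gamma)\tau^\beta+(\gamma-3)\tau^\alpha+\tfrac12\gamma(\gamma-1)\tau^{2\beta}.$$

Let $1<\gamma<2$. If $\beta$ is even, all five terms are positive for $\tau<0$. If $\beta$ is odd, the value at $\tau=-1$ is $-2\gamma(2-\gamma)$ for even $\alpha$ and $-2(3-\gamma)(\gamma-1)$ for odd $\alpha$. Both are negative.

Let $\gamma>3$. If $\alpha$ is even, all five terms are positive for $\tau<0$. If $\alpha$ is odd, $\Delta_1\to-\infty$ as $\tau\to-\infty$. $\boxtimes$

<u>Proof of Theorem 2</u>: For a), take $\varphi=\psi=C+U$. By (5), the polynomial $C$ contributes nothing to (3). So for fixed $s$ we have $\Delta(k,s)=kU'(s)+O(1)$ as $k\to\infty$. Theorem 1 a) gives $U'(s)\ge0$.

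For b), let $\tilde\varphi(s)=s^3U(1/s)$. This rational function has a zero of order exactly four at $0$. We claim that $0$ is good for it.

The curve $X$ is the projective line, and its real points other than $s=0$ are the finite real values of $r=1/s$. We compute $\Delta_0=s^2U'(r)\ge0$. The quotients of the functions (6) by $\Delta_0$ are

$$\frac{r^2}{U'(r)},\qquad\frac{r}{U'(r)},\qquad\frac1{U'(r)},\qquad\frac{3U(r)}{U'(r)}-r,\qquad1.$$

None has a pole at a finite real $r$, because $U'$ has no real zero and $U/U'$ vanishes at the poles of $U$. The claim follows.

Lemma 6 now gives a cubic $\tilde f(Y,s)$ whose minimum over $|Y_i|\le\rho$ is $\tilde\varphi(s)$ for small $|s|$. The function

$$f(u,\kappa)=C(\kappa)+\kappa^3\tilde f(u/\kappa,1/\kappa)$$

is a polynomial of degree at most three. For large $\kappa$ its minimum over $|u_i|\le\rho\kappa$ is $C(\kappa)+U(\kappa)$, which is eventually decreasing. Apply Lemma 7 with $J=[k_0,\infty)$ and $k_0$ large.

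For c), put $\pi(s)=c_1s+\dots+c_Ns^N-\mu s^{2N+1}$. Since $c_1<0$, we have $\pi'<0$ on the whole real line when $\mu$ is large. Then $U(k)=\pi(1/k)$ satisfies the hypotheses of b). $\boxtimes$

Hence the three coefficients that determine $V_k$ for large $k$ in a quadratic program have no finite counterpart for cubic programs in an unrestricted number of variables. After a negative term in $1/k$, any finite string of further coefficients can occur. The constraint that survives is $\Delta\ge0$ on all real branches, and in degree four that too disappears.
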